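# Frequency Control with Unequal Heat Pumps: A Sharp Worst-Case Stability Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a district heating system linked to a lossless power network by several heat pumps, each of which sets its bus frequency in proportion to the average temperature. This scheme is known to be locally stable when the pumps share one coefficient of performance (CoP). We determine how far the CoPs may differ. Let $\delta$ be a lower bound on the damping-to-inertia ratios of the buses, and let $\nu_0$ be an explicit bound on the natural frequency of the heating system against a rigid grid. All networks compatible with these bounds, with line angles below $\pi/2$, are locally stable if and only if

$$\ln\frac{C_{\max}}{C_{\min}}\le \frac{2\pi\delta}{\nu_0+\sqrt{\nu_0^2+\delta^2}} .$$

The condition does not involve the size, topology or internal line susceptances of the grid. We also describe the resulting power sharing in the linearized model.

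## I. Introduction

Large heat pumps allow the heat stored in a district heating system to support the grid frequency. Qin and Lestas [1] proposed a converter-linked scheme for this purpose, called Mode 2, in which the frequency at each pump bus is proportional to the average temperature of the heating system. The scheme is locally stable on any topology, and it shares power optimally between electric and heat sources. These results assume that all pumps have the same CoP.

Pumps feeding one heating system may, however, draw on air, sewage or waste heat, and their CoPs then differ. The temperature still acts equally on all pump buses, while the powers at these buses act on the temperature with unequal weights. The coupling is no longer reciprocal, and the usual energy argument fails. Giving each pump its own frequency–temperature gain is no remedy, since synchronization at a nonzero temperature deviation forces these gains to coincide. We therefore ask how unequal the CoPs can be before stability is lost.

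To our knowledge this question has not been considered. The extended version [2] of [1] allows different CoPs, but connects each heating system at a single bus. Yi and Lestas [3] allow a CoP for each pump in a different scheme, where the pump power is commanded directly. For the related matching controls in hybrid AC/DC grids [4], [5], the converters conserve power, so there is no counterpart of the CoP.

The closest general results concern nonsymmetric Laplacians. Ohga, Ito and Kolchinsky [6] proved that the eigenvalues of a Markov rate matrix satisfy $|\mathrm{Im}\,\lambda|\le \mathcal F\,|\mathrm{Re}\,\lambda|/2\pi$, where $\mathcal F$ is the largest cycle affinity. In our setting $\mathcal F\le\ln(C_{\max}/C_{\min})$. Modal decomposition turns this into a stability test when all nodes have proportional dynamics and the spectral radius is bounded. Kastendiek, Niehues and Hellmann [7] give sufficient gain–phase conditions, which for inertial networks use a common damping-to-inertia ratio and bounds on all edge weights. In our problem the buses are heterogeneous, the lines inside the grid are arbitrary, and the heating system has no guaranteed damping.

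Our contributions are as follows. We give a closed-form condition on the CoP ratio that is necessary and sufficient for local stability of a whole class of networks, specified by data of the heating system and its pumps and by one damping ratio. The proof rests on a sharp inequality for the response of a damped Laplacian network whose inputs and outputs carry different positive weights. We also show that, in the linearized model, each bus acquires an effective CoP that determines its weight in the power sharing.

Sections II and III introduce the notation and the model. Section IV states the stability results and Section V treats power sharing. Section VI extends the stability guarantee to higher-order generation dynamics, Section VII evaluates the condition numerically, and Section VIII concludes. The proofs are in the Appendix.

## II. Preliminaries

We write $\mathrm i$ for the imaginary unit and $\mathbf 1$ for the vector of ones. A bar denotes complex conjugation, except in the average temperature $\bar T$.

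The power network is a connected graph with arbitrarily oriented lines $E$ and buses $N\cup H$. The set $H$ contains the converter buses of the heat pumps and $N$ contains all other buses. Both sets are nonempty, and no line joins two converter buses. As in [1], lines are lossless, voltage magnitudes are constant, and there is one heating system, with constant mass flows and no heat losses.

The equilibria of the model need not be isolated. We call an equilibrium *stable* if it is Lyapunov stable and every solution starting near it converges exponentially to an equilibrium.

## III. Model Formulation

We use the Mode 2 model of [1], with time constants and load buses as in [2], and give each pump its own CoP.

### A. Electric power system

The frequency deviations $\omega_j$ and line angles $\eta_{jl}$ satisfy

$$M_j\dot\omega_j=-p^L_j+p^G_j-p_j^U+\sum_{l:\,l\to j}p_{lj}-\sum_{l:\,j\to l}p_{jl},\qquad j\in N,\tag{1a}$$

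$$\dot\eta_{jl}=\omega_j-\omega_l,\qquad p_{jl}=B_{jl}\sin\eta_{jl}-p^{\rm nom}_{jl},\qquad (j,l)\in E.\tag{1b}$$

Here $M_j\ge0$ is the inertia, $p^U_j=D_j\omega_j$ with $D_j>0$ is the damping power, $B_{jl}>0$ is the susceptance, and $p^L_j$ is a constant load. At buses without a generator, $p^G_j=0$.

### B. Heating system

The vector $T$ of edge and node temperature deviations obeys

$$V\dot T=-A_hT+\mathrm{col}(h^G+h^P-h^L,\ \mathbf 0),\tag{2}$$

where $h^G$, $h^P$ and $h^L$ are the powers of the conventional sources, the pumps and the constant loads. The matrix $V$ of volumes is positive diagonal. We have $A_h\mathbf 1=0$ and $\mathbf 1^TA_h=0$, and $A_h+A_h^T$ is positive semidefinite with a simple zero eigenvalue [1], [8]. The total volume is $\mathcal V=\mathbf 1^TV\mathbf 1$ and the average temperature is $\bar T=\mathbf 1^TVT/\mathcal V$.

### C. Generation control

Generators and conventional heat sources follow

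$$\tau_{e,j}\dot p^G_j=-p^G_j-\tilde Q_{e,j}\omega_j,\qquad \tau_{h,j}\dot h^G_j=-h^G_j-\tilde Q_{h,j}\bar T,\tag{3}$$

with positive gains and time constants. There is at least one conventional heat source.

### D. Heat pumps

Pump $k\in H$ consumes the net power $p^P_k$ that the lines deliver to its bus. Its frequency, and the heat it delivers to its edge of the heating system, are

$$\omega_k=m\bar T,\qquad h^P_k=C_kp^P_k,\tag{4}$$

where $m>0$ and $C_k>0$. We set $\kappa=C_{\max}/C_{\min}$. The case treated in [1] is $\kappa=1$.

## IV. Stability with Unequal Heat Pumps

Fix $H$ and positive numbers $C_k$, $b_k$ ($k\in H$), $m$, $\mathcal V$, $\delta$ and $r_h$. A network (1)–(4) with these values of $C_k$, $m$ and $\mathcal V$ is *admissible* if

- $D_j\ge\delta M_j$ for every $j\in N$;
- the susceptances of the lines at pump $k$ add up to at most $b_k$;
- $\sum_j\tilde Q_{h,j}/\tau_{h,j}\le r_h$.

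Everything else, including the number of buses, is free. Define

$$\nu_0^2=\frac1{\mathcal V}\Big(m\sum_{k\in H}C_kb_k+r_h\Big).\tag{5}$$

This is the squared frequency at which $\bar T$ would oscillate against a rigid, unloaded grid if the last two bounds were attained and the heat sources were very slow.

**Assumption 1.** The equilibrium under consideration has $|\eta^*_{jl}|<\pi/2$ on every line.

**Theorem 2 (Stability threshold).** Consider the condition

$$\ln\kappa\le\frac{2\pi\delta}{\nu_0+\sqrt{\nu_0^2+\delta^2}}.\tag{6}$$

(i) If (6) holds, then in every admissible network every equilibrium satisfying Assumption 1 is stable.

(ii) If (6) fails, then some admissible network has an equilibrium with $\eta^*=0$ whose linearization has a nonreal eigenvalue with positive real part.

For $\kappa=1$ the condition always holds, which recovers the Mode 2 stability theorem of [1]. For every $\kappa>1$ it fails once $m$ is large enough.

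**Remark 3.** In a uniform continuous chain of machines with $D=\delta M$, a wave of frequency $\nu$ has propagation constant proportional to $\sqrt{-\nu^2+\mathrm i\delta\nu}$. Over one wavelength its amplitude falls by the factor $e^{2\pi\tan(\alpha/2)}$, where $\tan\alpha=\delta/\nu$. Condition (6) says that *the CoP ratio may not exceed the attenuation per wavelength at frequency $\nu_0$*. The network in (ii) joins the two extreme pumps by a chain half a wavelength long. Part (ii) is a worst-case statement, and a particular network can be stable when (6) fails.

The main step is an inequality at a single frequency. Give the lines weights $w_{jl}=w_{lj}>0$, with $w_{jl}=0$ for nonadjacent buses. Attach to each $j\in N$ a complex number $z_j$ with $\mathrm{Im}\,z_j>0$, and consider

$$z_ju_j+\sum_lw_{jl}(u_j-u_l)=0,\qquad j\in N.\tag{7}$$

The matrix of this system has positive definite imaginary part, so there is a unique solution for any prescribed values on $H$. For the solution with $u_k=1$ on $H$, put

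$$G=\sum_{k\in H}C_k\sum_{j\in N}w_{kj}(1-u_j).\tag{8}$$

In the application, $-G$ is the heat delivered when all pump angles oscillate with unit amplitude.

**Theorem 4 (Response of the grid).** Let $\alpha,\alpha_0\in(0,\pi/2)$. Suppose that $0<\arg z_j\le\pi-\alpha$ for all $j\in N$, and that $\ln\kappa\le2\pi\tan(\alpha_0/2)$.

(a) If $\alpha\ge\alpha_0$, then $\mathrm{Im}\,G\ge0$.

(b) If $\alpha<\alpha_0$ and $\mathrm{Im}\,G\le0$, then
$$\mathrm{Re}\,G<\frac{\tan^2\alpha_0}{\tan^2\alpha}\sum_{k\in H}C_k\sum_{j\in N}w_{kj}.$$

Conversely, whenever $\ln\kappa>2\pi\tan(\alpha/2)$, some weighted graph with $0<\arg z_j\le\pi-\alpha$ has $\mathrm{Im}\,G<0$.

Part (a) shows that the grid, as seen by the heating system, is passive at frequencies up to $\nu_0$. Above $\nu_0$ it can be active, but by (b) it is then not stiff enough to resonate with the thermal inertia.

**Remark 5.** Part (a) does not follow from reciprocity and phase bounds alone. We have $G=C^T\Lambda\mathbf 1$, where $C=(C_k)$ and the response matrix $\Lambda$ of the grid is symmetric, with numerical range in the sector $0\le\arg\le\pi-\alpha$. The matrix $\mathrm i\,pp^T$ with $p$ real has both properties. Yet for every $\kappa>1$ one can choose $p$ with $(p^TC)(p^T\mathbf 1)<0$, which violates the conclusion of (a). The proof must use the positivity of the individual line weights.

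## V. Power Sharing with Unequal Heat Pumps

Linearize at an equilibrium satisfying Assumption 1, and put $w_{jl}=B_{jl}\cos\eta^*_{jl}$. Let $L$ be the weighted Laplacian with the rows and columns of $H$ removed. Define

$$\hat C=L^{-1}g,\qquad g_j=\sum_{k\in H}w_{jk}C_k .$$

Since $L^{-1}$ is entrywise nonnegative and $(L\mathbf 1)_j=\sum_{k\in H}w_{jk}$, we have $C_{\min}\le\hat C_j\le C_{\max}$. Thus $\hat C$ is the harmonic extension of the CoPs to the grid, and $\hat C_j$ is the heat obtained from a unit of power injected at bus $j$.

In this section all powers are deviations from the equilibrium. For a reference value $C_o\in[C_{\min},C_{\max}]$, the cost used in [1] is

$$J=\sum_j\frac{(p^G_j)^2}{2\tilde Q_{e,j}}+\sum_j\frac{(p^U_j)^2}{2D_j}+\frac m{C_o}\sum_j\frac{(h^G_j)^2}{2\tilde Q_{h,j}} .$$

**Proposition 6 (Power sharing).** Apply a load step $(p^L,h^L)$ to the linearized model. The steady allocations that leave the angle differences between pump buses unchanged, as (4) requires, are those with

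$$\sum_{j\in N}\hat C_j\,(p^G_j-p^U_j-p^L_j)+\mathbf 1^T(h^G-h^L)=0.\tag{9}$$

Among them, the steady state of the closed loop minimizes the cost obtained from $J$ by multiplying the terms of bus $j$ by $\hat C_j/C_o$. Its cost $J$ is at most $(1+\kappa)^2/(4\kappa)$ times the minimum of $J$ subject to (9).

## VI. General Passive Dynamics

Replace (3) by finite-dimensional, continuously differentiable systems, with generators located at buses where $M_j>0$. Assume that their linearizations at the equilibrium have Hurwitz state matrices. Let $K_j(s)$ be the transfer function from $-\omega_j$ to $p^G_j$, and $K_h(s)$ the one from $-\bar T$ to $\mathbf 1^Th^G$.

**Assumption 7.** For all $\nu>0$ and $j\in N$,

$$\mathrm{Re}\,K_j(\mathrm i\nu)\ge0,\qquad D_j+\mathrm{Re}\,K_j(\mathrm i\nu)\ge\delta\Big(M_j+\frac{\mathrm{Im}\,K_j(\mathrm i\nu)}\nu\Big),\tag{10a}$$

$$\mathrm{Re}\,K_h(\mathrm i\nu)>0,\qquad-\nu\,\mathrm{Im}\,K_h(\mathrm i\nu)\le r_h.\tag{10b}$$

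**Corollary 8.** Suppose that Assumptions 1 and 7 and condition (6) hold, and that the susceptances at each pump $k$ add up to at most $b_k$. Then the equilibrium is stable.

Any passive governor with phase lag satisfies (10a) when $D_j\ge\delta M_j$, regardless of its gain.

## VII. Numerical Illustration

For $\kappa>1$, condition (6) is equivalent to

$$\frac{\nu_0}\delta\le\frac\pi{\ln\kappa}-\frac{\ln\kappa}{4\pi}.$$

| CoP ratio $\kappa$ | 1.1 | 1.25 | 1.5 | 2 |
|---|---|---|---|---|
| Largest $\nu_0/\delta$ | 32.95 | 14.06 | 7.72 | 4.48 |
| Cost factor in Proposition 6 | 1.002 | 1.013 | 1.042 | 1.125 |

As an illustration, take two pumps with CoPs 3 and 4.5 and $b_k=20$ MW/rad. Let the heating system hold 100 m³ of water, so that $\mathcal V$ corresponds to a heat capacity of 420 MJ/K. Let $r_h=0.1$ MW/(K s) and $\delta=0.05$ s⁻¹. Then (6) holds for $m$ up to about $0.416$ rad/(s K), or $0.066$ Hz/K. With equal CoPs there would be no limit on $m$.

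## VIII. Conclusion

For converter-linked heat pumps on one heating system and a lossless grid, we have found the exact CoP ratio up to which local stability is guaranteed over all admissible networks. The condition can be checked from data of the heating system and its pumps, together with a single damping ratio for the grid. It limits the gain $m$, which also sets the relative cost of heat and electricity in the power sharing. Several heating systems, each with several unequal pumps, are not covered by our results.

## Appendix

The proof of Theorem 4 treats the imaginary part of a complex symmetric form as a saddle function, an idea due to Cherkaev and Gibiansky [9]. We evaluate this function on a monotone set, parametrized in the manner of Minty [10]. The new ingredient is the set itself, which is built from logarithmic spirals. No result of [9] or [10] is needed.

### A. A monotone cone

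Fix $\alpha\in(0,\pi/2)$ and put $a=\tan(\alpha/2)$, $c=e^{\pi a}$ and $\zeta=\mathrm ie^{\mathrm i\alpha/2}$. Let $S\subset\mathbb C^2$ be the union of

$$\begin{aligned}
S_0&=\big\{-te^{\mathrm i\alpha/2}\big(e^{(a+\mathrm i)y},\,e^{-(a+\mathrm i)y}\big):\ t\ge0,\ |y|\le\pi/2\big\},\\
S_\pm&=\big\{\big(\rho+t\zeta,\ c^{\pm1}(\rho-t\zeta)\big):\ \rho\ge0,\ \pm t\ge0\big\},\\
S_1&=\big\{(\rho,\rho C):\ \rho\ge0,\ c^{-1}\le C\le c\big\}.
\end{aligned}$$

The edge $\rho=0$ of $S_\pm$ is the edge $y=\mp\pi/2$ of $S_0$. The edge $t=0$ of $S_\pm$ is the edge $C=c^{\pm1}$ of $S_1$. Hence $S$ is the cone over a closed curve.

**Lemma 9.**

1. If $(u,v)\in S$, then $uv=0$ or $0\le\arg(uv)\le\alpha$.
2. If $(u,v),(u',v')\in S$, then $\mathrm{Im}[(u'-u)(v'-v)]\ge0$.
3. For every $(u,v)\in\mathbb C^2$ there is $d\in\mathbb C$ with $(u+d,\,v-\bar d)\in S$.

*Proof.* 1) On $S_0$, $S_\pm$ and $S_1$, the product $uv$ equals $t^2e^{\mathrm i\alpha}$, $c^{\pm1}(\rho^2+t^2e^{\mathrm i\alpha})$ and $\rho^2C$, respectively.

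2) The coordinate $u$ maps $S_+$, $S_0$ and $S_-$ bijectively onto the three consecutive closed sectors bounded by the arguments $0$, $(\pi+\alpha)/2$, $(3\pi+\alpha)/2$ and $2\pi$. So $S$ is the graph of a positively homogeneous map $v=\Phi(u)$, which is smooth on each sector away from the origin and continuous off the positive real axis. At $u=\rho>0$ the map jumps from $\rho/c$ below the axis to $\rho c$ above it, and $S_1$ fills the jump.

Along a smooth curve in $S_\pm$,
$$\dot u\dot v=c^{\pm1}\big(\dot\rho^2+\dot t^2e^{\mathrm i\alpha}\big).$$
Along a smooth curve in $S_0$, the identity $-e^{\mathrm i\alpha}(a+\mathrm i)^2=1+a^2$ gives
$$\dot u\dot v=\dot t^2e^{\mathrm i\alpha}+(1+a^2)t^2\dot y^2 .$$
In both cases $\mathrm{Im}(\dot u\dot v)\ge0$.

Let $\Delta=u'-u$, which we may take to be nonzero, and put $\psi(\lambda)=\mathrm{Im}[\Delta\,\Phi(u+\lambda\Delta)]$ for $0\le\lambda\le1$. This function is piecewise smooth, with $\psi'=\mathrm{Im}(\dot u\dot v)\ge0$. Where the segment meets the positive real axis transversally, $\psi$ jumps upward by $|\mathrm{Im}\,\Delta|\,\rho(c-c^{-1})$, and the values supplied by $S_1$ lie within the jump. Where the segment runs along that axis, $\psi=0$ for every choice of value. Hence $\psi$ is nondecreasing, and $\mathrm{Im}(\Delta v')\ge\mathrm{Im}(\Delta v)$.

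3) Along the closed curve generating $S$, the coordinate $u$ is nonzero and winds once around the origin. We have
$$u+\bar v=u\big(1+\overline{uv}/|u|^2\big),$$
and the second factor has positive real part by 1). So $u+\bar v$ also winds once and meets every ray from the origin. As $S$ is a cone, $(u,v)\mapsto u+\bar v$ maps $S$ onto $\mathbb C$. Given any $(u,v)\in\mathbb C^2$, choose $(\tilde u,\tilde v)\in S$ with the same image and set $d=\tilde u-u$. Then $\tilde v=v-\bar d$. ∎

The next lemma deals with CoPs for which $(1,C)$ need not lie in $S$.

**Lemma 10.** Let $\alpha<\alpha_0<\pi/2$, $a_0=\tan(\alpha_0/2)$ and $x=\tan\alpha_0/\tan\alpha$. There is $\gamma\in(0,\alpha)$ such that

$$\mathrm{Im}\big[(e^{-\mathrm i\gamma/2}-u)(Ce^{-\mathrm i\gamma/2}-v)\big]>-x^2C\sin\gamma$$

for all $(u,v)\in S$ and all $C>0$ with $|\ln C|\le\pi a_0$.

*Proof.* Put $r=a/a_0\in(0,1)$, $\phi=\arctan(ra)$ and $\gamma=\alpha-2\phi$. The left side equals $F-C\sin\gamma$, where
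$$F=\mathrm{Im}(uv)-\mathrm{Im}\big[e^{-\mathrm i\gamma/2}(Cu+v)\big].$$
We must show that $F>-(x^2-1)C\sin\gamma$. On $S_1$ we have $F\ge0$. On $S_\pm$ we have $\partial F/\partial\rho=(C+c^{\pm1})\sin(\gamma/2)>0$. It therefore suffices to consider $S_0$.

On $S_0$, with $\xi=\frac12\ln C+ay$,
$$F=t^2\sin\alpha-2t\sqrt C\,\Theta\cos\phi,\qquad\Theta=-\sinh\xi\sin y-ra\cosh\xi\cos y .$$
The quantity $\Theta$ is unchanged when $\ln C$ and $y$ both change sign. To bound it we may thus take $y=\pi/2-\beta$ with $0\le\beta\le\pi/2$. Then $-\xi\le(1-r)\pi a_0/2+ra_0\beta$. Since $\sinh$ is increasing, is convex on $[0,\infty)$, and $a_0<1$,
$$-\sinh\xi\le(1-r)\sinh(\pi a_0/2)+a\sinh\beta .$$
Using $\sinh\beta\cos\beta\le\sin\beta$ and $\cosh\xi\ge1$, we obtain
$$\Theta\le(1-r)\big[\sinh(\pi a_0/2)\cos\beta+a\sin\beta\big]\le(1-r)\sqrt{\sinh^2(\pi a_0/2)+a^2}.$$
Minimizing over $t\ge0$ gives

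$$F\ge-\frac{C(1-r)^2\cos^2\phi}{\sin\alpha}\big[\sinh^2(\pi a_0/2)+r^2a_0^2\big].\tag{11}$$

On the other hand,
$$\sin\alpha=\frac{2a}{1+a^2},\qquad\sin\gamma=\frac{2a(1-r)(1+ra^2)\cos^2\phi}{1+a^2},\qquad x^2-1=\frac{(a_0^2-a^2)(1-a^2a_0^2)}{a^2(1-a_0^2)^2}.$$
Multiplying these and using $a<a_0$, we get

$$(x^2-1)\sin\alpha\sin\gamma\ge(1-r)^2\cos^2\phi\ \frac{4(1+r)a_0^2}{1-a_0^4}.\tag{12}$$

Finally, the bounds $\sinh\lambda\le\lambda e^{\lambda^2/6}$ for $\lambda\ge0$ and $1-a_0^4\le e^{-a_0^4}$ give
$$(1-a_0^4)\sinh^2(\pi a_0/2)\le\tfrac{\pi^2}4a_0^2\,e^{a_0^2-a_0^4}\le\tfrac{\pi^2}4e^{1/4}a_0^2<4a_0^2 .$$
Also $r^2a_0^2\le4ra_0^2/(1-a_0^4)$. So the bracket in (11) is smaller than the fraction in (12), which proves the lemma. ∎

### B. Proof of Theorem 4

Both (a) and (b) are invariant under a common scaling of the CoPs. We normalize $C_{\min}C_{\max}=1$, so that $|\ln C_k|\le\pi\tan(\alpha_0/2)$.

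Let $u$ and $v$ solve (7) with $u_k=1$ and $v_k=C_k$ on $H$. Define the symmetric bilinear form
$$\mathcal E(f,f')=\sum_{(j,l)\in E}w_{jl}(f_j-f_l)(f'_j-f'_l)+\sum_{j\in N}z_jf_jf'_j .$$
Summation by parts gives $\mathcal E(u,v)=G$. It also gives $\mathcal E(u,f)=\mathcal E(v,f)=0$ whenever $f$ vanishes on $H$.

Take $\gamma=0$ in case (a), and take $\gamma$ from Lemma 10 in case (b). By Lemma 9(3), applied at each bus of $N$, there is a vector $d$ vanishing on $H$ such that
$$\tilde u=e^{-\mathrm i\gamma/2}u+d,\qquad\tilde v=e^{-\mathrm i\gamma/2}v-\bar d$$
satisfy $(\tilde u_j,\tilde v_j)\in S$ for all $j\in N$. The cross terms vanish, so
$$e^{-\mathrm i\gamma}G=\mathcal E(\tilde u,\tilde v)+\mathcal E(d,\bar d).$$

Now take imaginary parts. We have $\mathrm{Im}\,\mathcal E(d,\bar d)=\sum_j|d_j|^2\,\mathrm{Im}\,z_j\ge0$. Each term $z_j\tilde u_j\tilde v_j$ has nonnegative imaginary part by Lemma 9(1). So does the term of each line inside $N$, by Lemma 9(2). Keeping only the lines at the pumps,

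$$\mathrm{Im}(e^{-\mathrm i\gamma}G)\ge\sum_{k\in H}\sum_{j\in N}w_{kj}\,\mathrm{Im}\big[(e^{-\mathrm i\gamma/2}-\tilde u_j)(C_ke^{-\mathrm i\gamma/2}-\tilde v_j)\big].\tag{13}$$

In case (a) we have $(1,C_k)\in S_1$, so the right side is nonnegative by Lemma 9(2). In case (b), Lemma 10 turns (13) into
$$\cos\gamma\,\mathrm{Im}\,G-\sin\gamma\,\mathrm{Re}\,G>-x^2\sin\gamma\sum_kC_k\sum_jw_{kj},$$
and the claim follows from $\mathrm{Im}\,G\le0$. The converse is proved in Appendix D. ∎

### C. Proof of Theorem 2(i) and Corollary 8

In an admissible network, $K_j$ is zero or $\tilde Q_{e,j}/(1+\tau_{e,j}s)$, and $K_h=\sum_j\tilde Q_{h,j}/(1+\tau_{h,j}s)$. These functions satisfy (10), so it suffices to prove the corollary. By the maximum principle, $K_j$ and $K_h$ have nonnegative real part on $\mathrm{Re}\,s\ge0$.

*Step 1: reduction.* For $\theta\in\mathbb R^N$, extended by zero on $H$, put $(\Gamma\theta)_{jl}=\theta_j-\theta_l$. The map $\Gamma$ is injective because the graph is connected. Write $\eta=\eta^*+\Gamma\theta+\eta^\perp$, with $\eta^\perp$ orthogonal to the range of $\Gamma$. Then $\eta^\perp$ is constant in time, and
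$$\dot\theta_j=\omega_j-m\bar T,\qquad\mathcal V\dot{\bar T}=\mathbf 1^T(h^G-h^L)+\sum_kC_kp^P_k .$$
Together with (1a) and the generation dynamics, these equations form a closed system with parameter $\eta^\perp$. At buses with $M_j=0$ we use (1a) to eliminate $\omega_j$. Let $\mathcal A$ be the Jacobian of this system at the equilibrium.

It suffices to show that $\mathcal A$ is Hurwitz. Indeed, the implicit function theorem then gives an equilibrium for each small $\eta^\perp$, depending continuously on it. A quadratic Lyapunov function for $\mathcal A$ gives exponential convergence to this equilibrium, uniformly on a fixed neighbourhood. The remaining variable $\tilde T=T-\bar T\mathbf 1$ satisfies $V\dot{\tilde T}=-A_h\tilde T$ plus an input determined by the closed system. It lies in the subspace $\mathbf 1^TV\tilde T=0$, on which $A_h+A_h^T$ is positive definite. Hence it also stays near its equilibrium value and converges exponentially.

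*Step 2: zero is not an eigenvalue.* Put $w_{jl}=B_{jl}\cos\eta^*_{jl}\in(0,B_{jl}]$. A null vector of $\mathcal A$ has a common frequency $\omega=m\bar T$ and satisfies
$$(L\theta)_j=-(D_j+K_j(0))\,\omega,\qquad g^T\theta=K_h(0)\,\omega/m,$$
with $L$ and $g$ as in Section V. Since $g^T\theta=\hat C^TL\theta$, this gives
$$\Big[K_h(0)/m+\sum_j\hat C_j\big(D_j+K_j(0)\big)\Big]\omega=0 .$$
So $\omega=0$, and the whole vector vanishes.

*Step 3: the eigenvalue equations.* Let $s\ne0$ be an eigenvalue with $\mathrm{Re}\,s\ge0$. From an eigenvector form $\varphi=m\bar T/s$ and $u_j=\theta_j+\varphi$, so that $\omega_j=su_j$, and $u_k=\varphi$ on $H$. Then $u\neq0$, since $u$ determines the eigenvector. It solves (7) with
$$z_j=s\big(M_js+D_j+K_j(s)\big),$$
and the heat balance reads

$$z_0\varphi+\sum_kC_k\sum_jw_{kj}(\varphi-u_j)=0,\qquad z_0=\frac sm\big(\mathcal Vs+K_h(s)\big).\tag{14}$$

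*Step 4: equal CoPs.* Suppose that all $C_k$ equal $C_{\min}$. Multiply (7) by $\bar u_j/s$ and (14) by $\bar\varphi/(sC_{\min})$, and add:
$$\sum_{j\in N}\frac{z_j}s|u_j|^2+\frac{z_0}{sC_{\min}}|\varphi|^2+\frac1s\sum_{(j,l)\in E}w_{jl}|u_j-u_l|^2=0 .$$
Every term has nonnegative real part, and $\mathrm{Re}(z_j/s)>0$. So $u=0$ on $N$, and (7) at a neighbour of a pump gives $\varphi=0$. This contradiction shows that $\mathcal A$ is Hurwitz for equal CoPs.

*Step 5: no imaginary eigenvalues under (6).* Suppose that $s=\mathrm i\nu$ with $\nu>0$. Put $\alpha=\arctan(\delta/\nu)$ and $\alpha_0=\arctan(\delta/\nu_0)$. Condition (6) reads $\ln\kappa\le2\pi\tan(\alpha_0/2)$. By (10a), $\mathrm{Im}\,z_j>0$ and $\mathrm{Im}\,z_j\ge-\tan\alpha\;\mathrm{Re}\,z_j$, so $0<\arg z_j\le\pi-\alpha$.

Uniqueness in (7) forces $\varphi\ne0$, and we normalize $\varphi=1$. Then (14) says that $G=-z_0$. By (10b),
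$$m\,\mathrm{Im}\,G=-\nu\,\mathrm{Re}\,K_h(\mathrm i\nu)<0,\qquad m\,\mathrm{Re}\,G\ge\mathcal V\nu^2-r_h .$$
If $\nu\le\nu_0$, the first inequality contradicts Theorem 4(a). If $\nu>\nu_0$, then $x=\tan\alpha_0/\tan\alpha=\nu/\nu_0>1$, and (5) gives
$$m\,\mathrm{Re}\,G\ge x^2\Big(m\sum_kC_kb_k+r_h\Big)-r_h\ge x^2m\sum_kC_k\sum_jw_{kj}.$$
This contradicts Theorem 4(b).

*Step 6: continuation.* Replace $C_k$ by $C_{\min}+\lambda(C_k-C_{\min})$ in $\mathcal A$, for $0\le\lambda\le1$. Neither $\kappa$ nor $\nu_0$ exceeds its original value, so (6) holds for every $\lambda$. By Steps 2 and 5, no eigenvalue meets the imaginary axis along this path. The matrix is Hurwitz at $\lambda=0$ by Step 4, and hence also at $\lambda=1$. ∎

### D. Proof of Theorem 2(ii)

Put $\alpha_0=\arctan(\delta/\nu_0)$ and $a_0=\tan(\alpha_0/2)$, so that $\ln\kappa>2\pi a_0$. Choose $\sigma>0$ with $\sigma C_k^{-1/2}<b_k$ for all $k$. For an integer $n$ and a small $\varepsilon>0$, set
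$$\mu=\frac{\pi^2(1+a_0^2)}{n^2\nu_0\sqrt{\nu_0^2+\delta^2}},$$
and build the following network, with $D_j=\delta M_j$ at every bus of $N$.

- Buses $0,\dots,n$ form a chain with line susceptances $1/\varepsilon$ and no generators. Their inertias are $\mu/\varepsilon$, halved at the two ends.
- A pump with CoP $C_{\min}$ is joined to bus $0$, and a pump with CoP $C_{\max}$ to bus $n$. Each of these two lines has susceptance $\sigma C_k^{-1/2}$, where $k$ is its pump.
- One further bus has inertia $\varepsilon^{-2}$ and a generator with fixed parameters. It is joined to every pump $k$ so that the susceptances at $k$ add up to $b_k$.
- The heating system has volume $\mathcal V$ and one conventional source, with $\tau_h=\varepsilon^{-2}$ and $\tilde Q_h=r_h\varepsilon^{-2}$.

This network is admissible. With zero loads and $p^{\rm nom}=0$, the origin is an equilibrium.

Let $L_n$ be the Laplacian of the unweighted chain, and let $e_0,e_n$ be the coordinate vectors of its ends. Put
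$$X(s)=L_n+\mu(s^2+\delta s)\,\mathrm{diag}(\tfrac12,1,\dots,1,\tfrac12),$$
$$Y(s)=\sigma^2\big(C_{\min}^{1/2}e_0+C_{\max}^{1/2}e_n\big)^TX(s)^{-1}\big(C_{\min}^{-1/2}e_0+C_{\max}^{-1/2}e_n\big).$$
The matrix $X(\mathrm i\nu_0)$ is invertible, since its imaginary part is positive definite. On the chain, the matrix of (7) is $X(s)/\varepsilon$ plus a constant diagonal matrix. At the further bus, $u_j=O(\varepsilon^2)$. Hence, for fixed $n$, $G$ is analytic in $(s,\varepsilon)$ near $(\mathrm i\nu_0,0)$, and

$$G=\sum_kC_kb_k-\varepsilon Y(s)+O(\varepsilon^2).\tag{15}$$

At $s=\mathrm i\nu_0$, our choice of $\mu$ gives $\mu(s^2+\delta s)=\big(\pi(a_0+\mathrm i)/n\big)^2$. For large $n$, let $q$ be the small solution of $2\sinh(q/2)=\pi(a_0+\mathrm i)/n$. Substitution shows that
$$\big(X^{-1}e_0\big)_j=\frac{\cosh((n-j)q)}{\sinh q\,\sinh nq}.$$
By the symmetry of the chain,
$$Y(\mathrm i\nu_0)=2\sigma^2\,\frac{\cosh nq+\cosh(\frac12\ln\kappa)}{\sinh q\,\sinh nq}.$$
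As $n\to\infty$ we have $nq\to\pi(a_0+\mathrm i)$, and therefore
$$\frac{\mathrm{Im}\,Y(\mathrm i\nu_0)}n\ \longrightarrow\ \frac{2\sigma^2\big[\cosh(\frac12\ln\kappa)-\cosh\pi a_0\big]}{\pi(1+a_0^2)\sinh\pi a_0}>0 .$$
Fix $n$ with $\mathrm{Im}\,Y(\mathrm i\nu_0)>0$.

Reversing Step 3 of Appendix C shows that every zero of $\chi(s)=\mathcal Vs^2+sK_h(s)+mG$ near $\mathrm i\nu_0$ is an eigenvalue of $\mathcal A$. Since $K_h(s)=r_h/(s+\varepsilon^2)$, equations (5) and (15) give
$$\chi(s)=\mathcal V(s^2+\nu_0^2)-\varepsilon mY(s)+O(\varepsilon^2).$$
By the implicit function theorem, there is a zero $s(\varepsilon)\to\mathrm i\nu_0$ with
$$\mathrm{Re}\,s(\varepsilon)=\frac{\varepsilon m\,\mathrm{Im}\,Y(\mathrm i\nu_0)}{2\mathcal V\nu_0}+O(\varepsilon^2).$$
This is positive for small $\varepsilon>0$, which proves Theorem 2(ii).

By (15), the same grid has $\mathrm{Im}\,G<0$ at $s=\mathrm i\nu_0$, where all buses satisfy $0<\arg z_j\le\pi-\alpha_0$. Every angle in $(0,\pi/2)$ occurs as $\alpha_0$ for a suitable $\delta$. This proves the converse in Theorem 4. ∎

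### E. Proof of Proposition 6

With the angle differences between pump buses unchanged, the steady power balances are
$$L\theta=p^G-p^U-p^L,\qquad g^T\theta+\mathbf 1^T(h^G-h^L)=0 .$$
Eliminating $\theta$ gives (9).

List the variables $p^G_j$, $-p^U_j$ and $h^G_j/C_o$ as $x_l$. Give them the gains $q_l=\tilde Q_{e,j}$, $D_j$ and $\tilde Q_{h,j}/(mC_o)$, and the weights $c_l=\hat C_j$, $\hat C_j$ and $C_o$, respectively. Then $J=\sum_l x_l^2/(2q_l)$, and (9) reads $\sum_lc_lx_l=\ell$ with $\ell=\hat C^Tp^L+\mathbf 1^Th^L$.

The steady state of the closed loop has $x_l=-q_l\omega$, so $\omega=-\ell/\sum_lq_lc_l$. These are the optimality conditions for minimizing $\sum_lc_lx_l^2/(2q_lC_o)$ subject to (9), which is the first claim.

The minimum of $J$ subject to (9) is $J_{\min}=\ell^2/(2\sum_lq_lc_l^2)$. The steady state therefore has
$$J=\frac{\sum_lq_l\;\sum_lq_lc_l^2}{\big(\sum_lq_lc_l\big)^2}\,J_{\min}.$$
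We finish with the usual proof of the Kantorovich inequality. Summing $q_l(c_l-C_{\min})(C_{\max}-c_l)\ge0$ gives
$$\sum_lq_lc_l^2+C_{\min}C_{\max}\sum_lq_l\le(C_{\min}+C_{\max})\sum_lq_lc_l .$$
The arithmetic–geometric mean inequality, applied to the left side, bounds the factor multiplying $J_{\min}$ by $(1+\kappa)^2/(4\kappa)$. ∎
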